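# A short proof of strong consistency for regularized matrix normal mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the two consistency theorems of Gao *et al.* (2021) for mixtures of matrix normal distributions. As in that work, the matrix dimensions are fixed, the number of clusters is known, and the cluster covariances are constrained to be comparable. We show that if the true parameter satisfies the constraint, then any constrained estimator whose log-likelihood is at least that of the true parameter minus $o(n)$ is strongly consistent, up to relabeling. The proof rests on one bound for the normal density and two applications of a Fatou lemma, which we also prove. Consistency of the penalized estimator follows in one line. It holds almost surely, for every finite nonnegative penalty on the means and every nonnegative tuning parameter of order $o(n)$.

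**Keywords:** clustering; Fatou's lemma; matrix normal distribution; mixture model; regularization; strong consistency

## 1 | INTRODUCTION

Images and multichannel brain recordings are naturally stored as matrices. To cluster such data, Gao *et al.* (2021) added an $\ell_1$, $\ell_2$, or nuclear norm penalty on the cluster means to the matrix normal mixture of Viroli (2011). Their theory has two parts. A constrained maximum likelihood estimator (MLE) converges almost surely, and the penalized estimator converges in probability when the tuning parameter tends to zero. Our goal is to derive both parts from one short, self-contained argument.

The problem is difficult because the constraint only compares the covariances with one another. Three kinds of degeneracy remain possible: (a) the covariances may collapse together, possibly in a single direction, so that the supremum of the density over the parameter space is infinite at every point; (b) the covariances may blow up; and (c) means may escape to infinity, or weights may vanish.

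Existing approaches handle these cases in several stages. The journal version of Gao *et al.* defers its proofs to a web appendix, so we describe the preprint (Gao *et al.*, 2018). It vectorizes the model, appeals to the argument of Hathaway (1985) for the MLE, and adapts the local expansion of Fan and Li (2001) for the penalized estimator. Hathaway's theorem is univariate. It rests on the compactification and covering method of Wald (1949), Kiefer and Wolfowitz (1956), and Redner (1981), with several observations grouped together to obtain an integrable envelope. Chen (2017) gives a streamlined account of the covering method, and Ritter (2014) studies multivariate mixtures under Hathaway's constraint. Another route first confines the estimator to a compact set and then uses a uniform law of large numbers (García-Escudero *et al.*, 2008; Coretto and Hennig, 2025). Those two papers allow misspecified models, but their constraint also bounds the condition number of each covariance, which the present constraint does not. Chen and Tan (2009) penalize the covariances instead, and need uniform bounds on the number of observations in thin ellipsoids.

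In this paper, we fix a sample path and follow one sequence of estimates. Applying Fatou's lemma to the squared distance from $K$ parallel hyperplanes rules out (a). Applying it again, to the log-density, passes the likelihood inequality to the limit. Cases (b) and (c) need no estimates of their own: they can only remove components from the limit, and the limit is forced to equal the true density.

The ingredients are known, and our contribution is the short route through them. The vectorization step is that of Gao *et al.* (2018). Playing the normal exponent against the determinant is standard (Hathaway, 1985; García-Escudero *et al.*, 2008), and Gallegos and Ritter (2013) do so under the multivariate Hathaway constraint for a classification criterion. Our Lemma 1 is a special case of Fatou's lemma for varying measures (Serfozo, 1982; Feinberg *et al.*, 2014), an established tool for the convergence of optimization problems (Feinberg *et al.*, 2022). Arguments along a weakly convergent sequence of empirical measures were used by Cuesta and Matrán (1988) for $K$-means and by Dümbgen *et al.* (2011) for log-concave densities. Limits of mass less than one appear in Kiefer and Wolfowitz (1956). Lemma 2 is due to Yakowitz and Spragins (1968), and we prove it by comparing tails, in the manner of Teicher (1963).

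Section 2 sets up the model, Section 3 states the results, and Section 4 summarizes what has been simplified. Appendix A contains the complete proof of both theorems. Appendix B treats existence of the estimators and two side remarks.

## 2 | METHOD

We recall the model and estimators of Gao *et al.* (2021). The integers $r$, $p$, and $K$ are fixed, and $N=rp$.

### 2.1 | Matrix normal mixture model

For $\mu\in\mathbb R^N$ and a positive definite matrix $\Sigma$, let

$$
\phi(x;\mu,\Sigma)=(2\pi)^{-N/2}|\Sigma|^{-1/2}\exp\left\{-\tfrac12(x-\mu)^T\Sigma^{-1}(x-\mu)\right\}. \tag{1}
$$

An $r\times p$ random matrix $Y$ has the matrix normal distribution $MN_{r,p}(M,U,V)$ if $\mathrm{vec}(Y)$ has density $\phi(\cdot\,;\mathrm{vec}(M),V\otimes U)$. Here $U\in\mathbb R^{r\times r}$ and $V\in\mathbb R^{p\times p}$ are positive definite.

A mixture is indexed by $\Theta=(\pi_j,M_j,U_j,V_j)_{j=1}^K$, where the weights $\pi_j$ are nonnegative and sum to one. Writing $\mu_j=\mathrm{vec}(M_j)$ and $\Sigma_j=V_j\otimes U_j$, the density of $X=\mathrm{vec}(Y)$ is

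$$
g_\Theta(x)=\sum_{j=1}^K\pi_j\,\phi(x;\mu_j,\Sigma_j). \tag{2}
$$

### 2.2 | Penalized likelihood

Given observations $Y_1,\dots,Y_n$, put $X_i=\mathrm{vec}(Y_i)$. The log-likelihood and its penalized version are

$$
\ell_n(\Theta)=\sum_{i=1}^n\log g_\Theta(X_i),\qquad
Q_n(\Theta)=\ell_n(\Theta)-\lambda_n\sum_{j=1}^K P(M_j), \tag{3}
$$

where $\lambda_n\ge0$. We allow any penalty $P:\mathbb R^{r\times p}\to[0,\infty)$. This includes the $\ell_1$, $\ell_2$, and nuclear norms, and their squares.

## 3 | THEORY

When $K\ge2$, both functions in (3) are unbounded: take $M_1=Y_1$ and $U_1=\varepsilon I$, hold everything else fixed with positive weights, and let $\varepsilon\to0$. Maximization therefore requires a constraint. Write $A\succeq B$ when $A-B$ is positive semidefinite. For fixed $d_1,d_2\in(0,1]$, the parameter space of Gao *et al.* (2021) is

$$
\Psi^{d_1,d_2}=\left\{\Theta:\ U_h\succeq d_1U_j\ \text{ and }\ V_h\succeq d_2V_j\ \text{ for all }h,j\right\}. \tag{4}
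$$

They state (4) through the smallest eigenvalues of $U_hU_j^{-1}$ and $V_hV_j^{-1}$. The two forms agree because $U_hU_j^{-1}$ is similar to $U_j^{-1/2}U_hU_j^{-1/2}$, and likewise for $V$.

As they do, we assume that $K$ is the true number of clusters. Precisely, the true parameter $\Theta_0$ has *exactly $K$ components* if its weights $\pi_{j0}$ are positive and its pairs $(\mu_{j0},\Sigma_{j0})$ are distinct. We use their error measure, with the unavoidable relabeling made explicit:

$$
D(\Theta,\Theta_0)=\min_\tau\sum_{j=1}^K\left\{|\pi_{\tau(j)}-\pi_{j0}|+\|M_{\tau(j)}-M_{j0}\|_F+\|\Sigma_{\tau(j)}-\Sigma_{j0}\|_F\right\},
$$

where $\tau$ ranges over the permutations of $\{1,\dots,K\}$.

**Theorem 1.** *Let $Y_1,Y_2,\dots$ be i.i.d. from the mixture (2), with a parameter $\Theta_0\in\Psi^{d_1,d_2}$ that has exactly $K$ components. With probability one, every sequence $\Theta_n\in\Psi^{d_1,d_2}$ such that*

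$$
\liminf_{n\to\infty}\ n^{-1}\{\ell_n(\Theta_n)-\ell_n(\Theta_0)\}\ge0 \tag{5}
$$

*satisfies $D(\Theta_n,\Theta_0)\to0$.*

Maximizers of $\ell_n$ over $\Psi^{d_1,d_2}$ satisfy (5), so this contains Theorem 1 of Gao *et al.* (2021).

For the penalized estimator, those authors introduce a subset $\bar\Psi^{d_1,d_2}$ of $\Psi^{d_1,d_2}$. It is defined by $\sigma_i(U_h)/\sigma_i(V_h)=c_h$ for all $h$ and all $i\le\min(r,p)$, where $\sigma_i$ is the $i$th eigenvalue and $c_h>0$. The form of this subset plays no role in consistency.

**Theorem 2.** *Under the assumptions of Theorem 1, let $\mathcal S$ be any subset of $\Psi^{d_1,d_2}$ that contains $\Theta_0$. Let $P$ be finite and nonnegative, and let $\lambda_n\ge0$, possibly data dependent, satisfy $\lambda_n/n\to0$ almost surely. With probability one, every sequence $\hat\Theta_n$ of maximizers of $Q_n$ over $\mathcal S$ satisfies $D(\hat\Theta_n,\Theta_0)\to0$.*

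Theorem 2 of Gao *et al.* (2021) asserts convergence in probability for the three norms when $\Theta_0\in\bar\Psi^{d_1,d_2}$ and $\lambda_n\to0$. It follows from our Theorem 2, whether the maximum is taken over $\Psi^{d_1,d_2}$ or over $\bar\Psi^{d_1,d_2}$. In both cases the maximum is eventually attained.

**Proposition 1.** *In Theorem 2, suppose that $P$ is continuous and that $\mathcal S$ is $\Psi^{d_1,d_2}$ or $\bar\Psi^{d_1,d_2}$, with the $c_h$ either free or prescribed. With probability one, $Q_n$ attains its maximum over $\mathcal S$ for all large $n$.*

Taking $\lambda_n=0$ gives existence of the constrained MLE for all large $n$.

## 4 | CONCLUDING REMARKS

Relative to the proofs reviewed in Section 1, the argument is simpler in four ways.

(a) It uses no general consistency theorem or uniform law of large numbers, and it needs no finite cover of the parameter space or grouping of observations. Randomness enters once, through the ordinary strong law for countably many fixed functions.

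(b) Its only preliminary bound is on the largest eigenvalue of the inverse covariances. Boundedness of the means and covariances, and positivity of the limiting weights, come out at the end.

(c) The penalty needs no Taylor expansion, Fisher information, or identification of the separate factors $U_j$ and $V_j$.

(d) Nothing about mixtures is quoted without proof, including identifiability.

Because of (a), the results also hold for a stationary ergodic sequence with marginal density (2), with Birkhoff's theorem in place of the strong law. This may be useful when the matrices are successive epochs of one recording.

The argument has limits. It gives no rate of convergence, so it does not address the root-$n$ statement for a local maximizer in the preprint, which is not part of the published theorems. It also does not cover growing dimensions or guarantee that an EM iteration reaches a point satisfying (5).

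## APPENDIX A | PROOFS OF THE THEOREMS

Write $g_0=g_{\Theta_0}$, $E_nw=n^{-1}\sum_{i=1}^nw(X_i)$, and $E_0w=\int w\,g_0\,dx$. A *dyadic cube of level $m$* is a set $2^{-m}(z+[0,1)^N)$ with $z\in\mathbb Z^N$ and $m\in\mathbb N$. There are countably many such cubes, and $\log g_0$ has finite mean because $|\log g_0(x)|\le C(1+\|x\|^2)$. By the strong law, with probability one,

$$
E_n\log g_0\to E_0\log g_0\qquad\text{and}\qquad E_n1_B\to E_01_B\ \text{ for every dyadic cube }B. \tag{6}
$$

Fix a sample path on which (6) holds. Everything below is deterministic.

### A.1 | Two lemmas

We say that $w_n\to w$ *continuously* if, for every $x$, we have $w_n(y)\to w(x)$ as $n\to\infty$ and $y\to x$ jointly. The index $n$ may run through a subsequence.

**Lemma 1.** *If functions $w_n\ge0$ converge continuously to $w:\mathbb R^N\to[0,\infty]$, then $\liminf_n E_nw_n\ge E_0w$.*

*Proof.* For a dyadic cube $B$ of level $m$, let $b_B=\inf\{w_n(y):n\ge m,\ y\in B\}$. Put $W_m=\sum_Bb_B1_B$, where the sum is over the cubes of level $m$. Then $W_m\le w_n$ for $n\ge m$, so (6) and Fatou's lemma for series give

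$$
\liminf_nE_nw_n\ \ge\ \liminf_n\sum_Bb_B\,E_n1_B\ \ge\ \sum_Bb_B\,E_01_B\ =\ E_0W_m .
$$

The cubes containing a given point are nested and shrink to it, so $W_m\uparrow w$. Monotone convergence finishes the proof. ∎

**Lemma 2.** *Distinct normal densities on $\mathbb R^N$ are linearly independent.*

*Proof.* A nontrivial linear relation can be written as $\sum_k\beta_ke^{q_k}=0$, where all $\beta_k\ne0$ and the $q_k$ are polynomials with $q_k(0)=0$. The $q_k$ are distinct, since proportional densities are equal. Choose $x$ at which the nonzero polynomial $\prod_{k<l}(q_k-q_l)$ does not vanish. For $k\ne l$, the polynomial $s\mapsto q_k(sx)-q_l(sx)$ vanishes at $0$ but not at $1$, so it tends to $\pm\infty$ as $s\to\infty$. Hence one term of $\sum_k\beta_ke^{q_k(sx)}$ dominates all the others, and the sum cannot vanish for large $s$. ∎

### A.2 | Proof of Theorem 1

Let $\Theta_n$ have weights $\pi_{jn}$, means $\mu_{jn}$, and inverse covariances $A_{jn}=\Sigma_{jn}^{-1}$, and write $g_n=g_{\Theta_n}$. By (5) and (6),

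$$
\liminf_nE_n\log g_n\ \ge\ E_0\log g_0\ >\ -\infty. \tag{7}
$$

It suffices to show that every subsequence has a further subsequence along which $D(\Theta_n,\Theta_0)\to0$. We may therefore pass to subsequences freely.

**Step 1. The covariances do not collapse.** Put $\kappa=d_1d_2$. On $\Psi^{d_1,d_2}$,

$$
V_h\otimes U_h\ \succeq\ d_2\,V_j\otimes U_h\ \succeq\ \kappa\,V_j\otimes U_j .
$$

Taking inverses gives $A_{jn}\succeq\kappa A_{hn}$ for all $h,j$. Let $t_n$ be the largest of all the eigenvalues of $A_{1n},\dots,A_{Kn}$, and let $v_n$ be a corresponding unit eigenvector. Then

$$
\kappa t_n\,v_nv_n^T\ \preceq\ A_{jn}\ \preceq\ t_nI\qquad\text{for every }j.
$$

In (1), use the upper bound for the determinant and the lower bound for the exponent. Since a mixture is at most its largest component density,

$$
2\log g_n(x)\ \le\ N\log t_n-\kappa t_n\,w_n(x),\qquad\text{where }\ w_n(x)=\min_j\,(v_n^Tx-v_n^T\mu_{jn})^2. \tag{8}
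$$

Pass to a subsequence along which $v_n\to v$ and $v_n^T\mu_{jn}\to a_j\in[-\infty,\infty]$ for each $j$. Then $w_n$ converges continuously to $w(x)=\min_j(v^Tx-a_j)^2\in[0,\infty]$. This function is positive outside at most $K$ hyperplanes, so $E_0w>0$. By Lemma 1, there is $\delta>0$ such that $E_nw_n\ge\delta$ for large $n$. Averaging (8) over the sample then gives

$$
2E_n\log g_n\ \le\ N\log t_n-\kappa\delta\,t_n .
$$

The left side is bounded below by (7), whereas $N\log t-\kappa\delta t\to-\infty$ as $t\to\infty$. Hence $t_n\le T$ for some finite $T$.

**Step 2. The likelihood inequality passes to the limit.** Pass to a further subsequence along which, for each $j$, we have $\pi_{jn}\to\pi_j$, $A_{jn}\to A_j$, and either $\mu_{jn}\to\mu_j\in\mathbb R^N$ or $\|\mu_{jn}\|\to\infty$. Let $J$ be the set of $j$ for which $A_j$ is nonsingular and $\mu_{jn}$ converges.

For $j\notin J$, the $j$th component density tends to zero uniformly on bounded sets. Indeed, if $A_j$ is singular, the density is at most $|A_{jn}|^{1/2}\to0$. Otherwise $\|\mu_{jn}\|\to\infty$, and the exponent tends to $-\infty$ while the determinant stays bounded. Thus $g_n$ converges continuously to

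$$
g=\sum_{j\in J}\pi_j\,\phi(\cdot\,;\mu_j,A_j^{-1}),\qquad\text{with }\int g\,dx\le1 .
$$

By (8), the functions $\tfrac N2\log T-\log g_n$ are nonnegative. Applying Lemma 1 to them, with $\log0=-\infty$, and then using (7), we obtain

$$
E_0\log g\ \ge\ \limsup_nE_n\log g_n\ \ge\ E_0\log g_0. \tag{9}
$$

**Step 3. The limit is the true mixture.** Let $R=g/g_0$. Then $E_0R\le1$, and $E_0\log R\ge0$ by (9), so $E_0(R-1-\log R)\le0$. The integrand is nonnegative and vanishes only where $R=1$. Hence $g=g_0$ almost everywhere, and everywhere by continuity.

By Lemma 2, each of the $K$ distinct components of $g_0$ occurs among the $|J|\le K$ components of $g$, with the same total weight. So $|J|=K$, and the triples $(\pi_j,\mu_j,A_j^{-1})$ are a permutation of the triples $(\pi_{j0},\mu_{j0},\Sigma_{j0})$. Since $\Sigma_{jn}\to A_j^{-1}$, this proves that $D(\Theta_n,\Theta_0)\to0$ along the subsequence. ∎

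### A.3 | Proof of Theorem 2

On a path where also $\lambda_n/n\to0$, the facts $P\ge0$ and $\Theta_0\in\mathcal S$ give

$$
\ell_n(\hat\Theta_n)\ \ge\ Q_n(\hat\Theta_n)\ \ge\ Q_n(\Theta_0)\ =\ \ell_n(\Theta_0)-o(n). \tag{10}
$$

Thus (5) holds, and Theorem 1 applies. ∎

## APPENDIX B | EXISTENCE AND TWO REMARKS

### B.1 | Proof of Proposition 1

Let $L_n=\{\Theta\in\mathcal S:Q_n(\Theta)\ge Q_n(\Theta_0)\}$, which contains $\Theta_0$. Inequality (10) holds for every choice of points from the sets $L_n$, so Theorem 1 gives $\sup_{\Theta\in L_n}D(\Theta,\Theta_0)\to0$. For large $n$, therefore, the means are bounded on $L_n$, and the eigenvalues of all the $\Sigma_j$ lie in an interval $[a,b]\subset(0,\infty)$. Fix such an $n$, and take a sequence in $L_n$ along which $Q_n$ tends to its supremum over $\mathcal S$.

We may assume that $\sigma_1(U_1)/\sigma_1(V_1)$ is constant along this sequence. If the $c_h$ are prescribed, this is automatic. Otherwise, replace every $(U_j,V_j)$ by $(sU_j,V_j/s)$ with a suitable common $s>0$, which preserves both $Q_n$ and membership in $\mathcal S$.

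Every product $\sigma_i(U_1)\sigma_k(V_1)$ is an eigenvalue of $\Sigma_1$ and so lies in $[a,b]$. Taking $i=k=1$ bounds $\sigma_1(U_1)$ and $\sigma_1(V_1)$ away from $0$ and $\infty$. Taking only $i=1$ or only $k=1$ then does the same for all eigenvalues of $U_1$ and $V_1$, and (4) extends this to every $U_j$ and $V_j$. A subsequence therefore converges to a parameter with positive definite factors. The conditions defining $\mathcal S$ pass to this limit, and $Q_n$ is continuous, so the limit is a maximizer. ∎

### B.2 | Unconstrained local maximizers

One may also read "maximizer" in the local sense of Fan and Li (2001). Under the assumptions of Theorem 2 with $P$ continuous, there is a strongly consistent sequence of unconstrained local maximizers of $Q_n$.

To see this, let $\hat\Theta_n$ maximize $Q_n$ over $\Psi^{d_1/2,d_2/2}$. Given any $\Theta$ with $D(\Theta,\Theta_0)$ small, relabel it and rescale each pair $(U_j,V_j)$, keeping $\Sigma_j$ fixed, so that $\operatorname{tr}U_j=\operatorname{tr}U_{j0}$. The traces of the $r\times r$ blocks of $\Sigma_j$ form the matrix $(\operatorname{tr}U_j)V_j$, and the diagonal blocks sum to $(\operatorname{tr}V_j)U_j$. Hence $(U_j,V_j)$ is close to $(U_{j0},V_{j0})$, and the rescaled parameter lies in $\Psi^{d_1/2,d_2/2}$. It follows that $Q_n\le Q_n(\hat\Theta_n)$ on a fixed open $D$-neighborhood of $\Theta_0$. By Theorem 2, this neighborhood eventually contains $\hat\Theta_n$.

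### B.3 | Fewer than $K$ true components

If $\Theta_0$ has zero weights or repeated components, its coordinates are not identifiable even up to relabeling. The proof of Theorem 1 is nevertheless unchanged up to the identity $g=g_0$. That identity gives $\sum_{j\in J}\pi_j=1$, so the weights outside $J$ tend to zero, and Lemma 2 identifies the remaining mixing distribution. Both theorems then hold with the conclusion that $\sum_j\pi_{jn}\delta_{(\mu_{jn},\Sigma_{jn})}$ converges weakly to the true mixing distribution.
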